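# Fourier-domain inpainting of curved singularities: parabolic scaling is the threshold for stable ℓ¹ recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a band-pass piece, at frequency $2^{2j}$, of a smooth density on a smooth simple closed curve with nonvanishing curvature, when its Fourier transform is unknown on an arbitrary subset of the band. The reconstruction minimizes the $\ell^1$ norm of the analysis coefficients in a smooth band-limited Parseval frame with about $a_j$ orientations at scale $j$. Wavelets have $a_j=1$ and shearlets have $a_j=2^j$. We prove that the relative $L^2$ error tends to zero for all masks covering a vanishing fraction of the band if and only if $a_j\gtrsim 2^j$. Below this threshold the error can be unbounded, although filling with zeros converges. For wavelets and masks inside a sector of aperture $\beta_j$, centered on a normal at which the density is nonzero, the exact condition for convergence is $\beta_j=o(2^{-2j/3})$. We also construct masks, adapted to the image and of vanishing density in every unit square, for which the wavelet reconstruction diverges while the shearlet error decays faster than any power of that density. The lower bounds come from the failure of spectral synthesis and from Besicovitch sets.

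*Keywords:* Inpainting; $\ell^1$ minimization; Shearlets; Wavelets; Besicovitch sets; Spectral synthesis.

## 1. Introduction

A common way to restore an incomplete image is to choose, among all images that fit the data, the one whose coefficients in a given frame have the least $\ell^1$ norm. The missing data may be pixels, or they may be frequencies, as in magnetic resonance imaging and tomography. In both cases one wants to know which frames can be trusted for which images and masks.

King, Kutyniok and Zhuang [10] made this question precise for a line singularity with a spatial strip removed, using the clustered sparsity method of [3]. They split the image into frequency bands and asked whether the relative $L^2$ error vanishes at fine scales. Genzel and Kutyniok [7] treated frames of general anisotropy, and Guo, Labate and Rodriguez Ayllon [9] treated curves with nonvanishing curvature. These works give sufficient conditions that favor shearlets over wavelets. As observed in [9, Remark 1], they do not show that wavelet $\ell^1$ minimization ever fails where shearlets succeed.

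The comparison is also unclear for missing frequencies. Guarantees for arbitrary erasures go back to Donoho and Stark [4], and Iosevich and Mayeli [11] connected them with restriction theory. Candès, Romberg and Tao [2] treated random sampling and gave examples of bad sampling sets. Frikel [6] described curvelet regularization when a whole wedge is missing. Kutyniok and Lim [14] obtained nearly optimal recovery of images with curved edges from random samples, with a specially designed shearlet scheme. On the other hand, Alberti, Felisi and Güleken [1] found that neither the standard estimates nor their experiments give shearlets a substantial advantage in the number of samples.

In this paper, we keep the image model, the $\ell^1$ functional and the error criterion of [9], and we let an arbitrary set of frequencies be missing. For a class of frames containing wavelets and shearlets, we obtain a necessary and sufficient condition: *every loss of a vanishing fraction of the band is harmless if and only if the frame elements are at least as elongated as parabolic scaling prescribes.* For wavelets the failure is severe. Erasing a suitable fraction $O(2^{-j/2})$ of the band produces a relative error of order $2^{j/4}$, whereas the error of filling with zeros is $O(2^{-j/4})$. We make no claim about masks in the space domain.

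The positive result applies the argument of Donoho and Stark in each frequency wedge, and separates the wedges by the hole-filling device of elliptic regularity theory [19]. The two negative results are the main part of the paper. The first uses the mechanism behind the failure of spectral synthesis, due to Schwartz [16] and Malliavin [15], with a thinning step in the spirit of Körner [12]. The second combines a correction of Menshov type (see [13]) with a Besicovitch compression, a tool used by Fefferman [5] for the disc multiplier. Here the tubes are prescribed by the curve, and many of their translates have to be compressed simultaneously.

Section 2 contains the model and Theorems 1–4, and Section 3 the estimates shared by their proofs. Theorems 1 and 2, on wavelets and other short elements, are proved in Section 4. Theorems 3 and 4, on shearlets and the threshold, are proved in Section 5.

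### 1.1. Notation and basic definitions

Points $x$ are columns, frequencies $\xi$ are rows, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, with inverse transform $\check f$. The *spectrum* of $f$ is the support of $\hat f$. We write $A\lesssim B$ if $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. Constants may depend on the image, the frame and a decay exponent $N$, but not on the scale or the mask.

Put $\Theta(\theta)=(\cos\theta,\sin\theta)$, $\Theta^\perp(\theta)=(-\sin\theta,\cos\theta)$ and $|\theta|_\pi=\operatorname{dist}(\theta,\pi\mathbb Z)$. For $a\ge1$, let $D_j(a,\theta)$ be the matrix with rows $2^{2j}\Theta(\theta)$ and $2^{2j}a^{-1}\Theta^\perp(\theta)$. Direct multiplication shows that
$$\|D_j(a',\theta')D_j(a,\theta)^{-1}\|\lesssim1\quad\text{if } a'\gtrsim a\text{ and }|\theta-\theta'|_\pi\lesssim 1/a.\tag{1}$$

A *bump adapted to $D$* is a function $U(\xi D^{-1})$, where $U$ ranges over a bounded subset of $C_c^\infty$. Its inverse Fourier transform is $O(|\det D|(1+|Dx|)^{-N})$ for every $N$. If $D'D^{-1}$ is bounded, the product of bumps adapted to $D$ and to $D'$ is adapted to $D'$.

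### 1.2. Multiscale representations: from wavelets to shearlets

Let $Q_j=\{\xi:2^{2j-5}\le|\xi|\le2^{2j}\}$, and let $1\le a_j\le 2^{2j}$ with $a_{j+1}\simeq a_j$. We call a Parseval frame of $L^2(\mathbb R^2)$ a *directional frame of resolution* $(a_j)$ if, apart from elements with spectra in a fixed bounded set, it consists of functions
$$\hat\psi_{v,k}(\xi)=|\det D_v|^{-1/2}\,U_v(\xi D_v^{-1})\,e^{-2\pi i\xi D_v^{-1}k},\qquad v\in\bigcup_{j\ge0}V_j,\quad k\in\mathbb Z^2,$$
with the following properties, uniformly in $j$ and $v\in V_j$.

* (F1) The $U_v$ form a bounded subset of $C_c^\infty$, and $\Sigma_v:=\operatorname{supp}\hat\psi_{v,0}\subset Q_j$.
* (F2) $D_v=G_vD_j(a_j,\theta_v)$ for an angle $\theta_v$, with $G_v$ and $G_v^{-1}$ bounded.
* (F3) For each $\theta$, boundedly many $v\in V_j$ satisfy $|\theta_v-\theta|_\pi\le1/a_j$.

The elements at scale $j$ have width $2^{-2j}$ and length $a_j2^{-2j}$. By (F1) and (F2), $|\arg\xi-\theta_v|_\pi\lesssim1/a_j$ on $\Sigma_v$.

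The Meyer wavelet frame used in [9] has $a_j=1$. The smooth Parseval frame of shearlets [8], including its boundary elements, has $a_j=2^j$. The universal shearlets of [7] with length comparable to $2^{-\alpha j}$, $0<\alpha<2$, have $a_j\simeq2^{(2-\alpha)j}$. We denote the analysis operator of the frame by $F^*$.

## 2. Main results

### 2.1. Mathematical model of inpainting

Let $S$ be a smooth simple closed curve with nonvanishing curvature, and let $x(\theta)$ be its point with outer normal $\Theta(\theta)$. The image is the measure $\mathcal T=g\,ds$ on $S$, where $g$ is smooth, real and not identically zero. These assumptions hold throughout.

Fix a real even $W\in C_c^\infty$, supported in the interior of $Q_0$, with $\sum_{j\in\mathbb Z}W(2^{-2j}\xi)^2=1$ for $\xi\ne0$. The window of [9] is an example. The subband images are defined by
$$\widehat{\mathcal T_j}(\xi)=W(2^{-2j}\xi)\widehat{\mathcal T}(\xi).$$
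A *mask* is a measurable set $\Omega\subset Q_j$ of missing frequencies. Filtering commutes with this kind of masking, so the subband data can be computed from incomplete Fourier data of $\mathcal T$ itself. The reconstruction is
$$R_j\in\operatorname{argmin}\big\{\|F^*f\|_1:\ f\in L^2(\mathbb R^2),\ \hat f=\widehat{\mathcal T_j}\text{ a.e. outside }\Omega\big\}.\tag{2}$$
Minimizers exist because the functional is weakly lower semicontinuous and dominates the $L^2$ norm. We put
$$\operatorname{err}_j(\Omega)=\frac{\|R_j-\mathcal T_j\|_2}{\|\mathcal T_j\|_2}.$$
All upper and lower bounds below hold for *every* minimizer. For comparison, setting the missing values to zero gives a relative error $\lesssim(|\Omega|/|Q_j|)^{1/2}$, by Lemma 2(a) below.

The counterpart of the strip in [9, 10] is the double sector
$$\Gamma_j(\beta)=\{\xi\in Q_j:|\arg\xi-\theta_*|_\pi\le\beta\},$$
where $\theta_*$ is a fixed angle with $g(x(\theta_*))\neq0$.

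**Theorem 1.** *For every directional frame there are constants $\beta_0,L_0,c,C>0$ with the following property. Suppose that $0<\beta\le\beta_0$ and $L:=2^j\min(\beta,1/a_j)\ge L_0$. Then*

*(i) every mask $\Omega\subset\Gamma_j(\beta)$ satisfies $\operatorname{err}_j(\Omega)\le C\beta^{1/2}L$;*

*(ii) some mask $\Omega\subset\Gamma_j(\beta)$ satisfies $\operatorname{err}_j(\Omega)\ge c\beta^{1/2}L$.*

*In particular, for wavelets, $\operatorname{err}_j(\Omega_j)\to0$ for all sequences $\Omega_j\subset\Gamma_j(\beta_j)$ if and only if $\beta_j=o(2^{-2j/3})$.*

**Theorem 2.** *Consider a directional frame with $a_j=o(2^j)$. There are numbers $\delta_j\to0$ and masks $\Omega_j$, with $|\Omega_j\cap B|\le\delta_j$ for every unit square $B$, such that*
$$\operatorname{err}_j(\Omega_j)\gtrsim\delta_j^{-1/2}\quad\text{for large }j.$$
*Moreover $\|R_j\|_1\to0$, although $\|\mathcal T_j\|_1\simeq1$.*

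**Theorem 3.** *Consider a directional frame with $a_j\gtrsim2^j$, for instance shearlets. For every $N$, all large $j$ and every mask $\Omega\subset Q_j$,*
$$\operatorname{err}_j(\Omega)\le C_N\,\delta^N\Big(\frac{|\Omega|}{|Q_j|}\Big)^{1/2},\qquad\text{where }\ \delta=\max_v\frac{|\Omega\cap\Sigma_v|}{|\det D_v|}\lesssim1 .$$
*In particular, for the masks of Theorem 2, the error with this frame is $O(\delta_j^N)$ for every $N$.*

**Theorem 4.** *For a directional frame, $\operatorname{err}_j(\Omega_j)\to0$ for every sequence of masks with $|\Omega_j|=o(|Q_j|)$ if and only if $\inf_j2^{-j}a_j>0$. If the infimum is zero, the error is unbounded along some such sequence.*

**Remark 1.** The masks in Theorems 1 and 2 are symmetric about the origin, and the proofs also apply when (2) is restricted to real $f$. These masks depend on the image. The proof of Theorem 1(ii) uses competitors with mass far from $S$, which (2) allows, and the $\delta_j$ in Theorem 2 tend to zero extremely slowly. Theorem 1 is sharp for masks inside a sector; we do not determine the largest area that wavelets tolerate for masks of arbitrary shape.

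**Remark 2.** Theorem 3 needs curvature. For a density $g\in C_c^\infty$ on the horizontal axis, $\widehat{\mathcal T}(\xi)=\hat g(\xi_1)$. The mask $Q_j\cap\{|\xi_1|\le2^{j/2}\}$ has $\delta\lesssim2^{-j/2}$ for shearlets. A smooth cutoff of $\widehat{\mathcal T_j}$ fits the data at cost $O(2^{-Nj})$, so the relative error tends to one.

## 3. Useful technical results

Fix a large $j$ and write
$$\lambda=2^{2j},\qquad a=a_j,\qquad\Delta=\lambda^2/a.$$
From now on $v$ ranges over the indices for which $\Sigma_v$ meets $Q_j$. They belong to scales $j'$ with $|j'-j|\le2$. Hence $|\det D_v|\simeq\Delta$, and (F2), (F3) hold for all of them with the parameters of scale $j$. We write $v'\sim v$ if $\Sigma_{v'}$ meets $\Sigma_v$; each $v$ has boundedly many such neighbors.

For $f$ with spectrum in $Q_j$, put
$$c_{v,k}(f)=\Delta^{-1/2}\langle f,\psi_{v,k}\rangle,\qquad E_v(f)=\sum_k|c_{v,k}(f)|,\qquad E(f)=\sum_vE_v(f).$$
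Thus (2) minimizes $E$. We will repeatedly use the inequality
$$|z+z'|\ge|z|+|z'|-2\min(|z|,|z'|),\qquad z,z'\in\mathbb C.\tag{3}$$

**Lemma 1.** *Let $f\in L^2$ have spectrum in $Q_j$.*

*(a) $E_v(f)\lesssim\|f\|_1\lesssim E(f)$ and $\|f\|_2^2\le\Delta\sum_vE_v(f)^2$. If the spectrum lies in a double sector of aperture $O(1/a)$, then $E(f)\simeq\|f\|_1$.*

*(b) If $\hat f$ vanishes outside $\Omega$ and $\delta_v=|\Omega\cap\Sigma_v|/\Delta$, then $|c_{v,k}(f)|\lesssim\delta_v\sum_{v'\sim v}E_{v'}(f)$.*

*(c) If $\hat f_\chi(\xi)=\chi(\arg\xi)\hat f(\xi)$, where $|\chi^{(n)}|\le C_na^n$ for all $n$, then $E_v(f_\chi)\lesssim\sum_{v'\sim v}E_{v'}(f)$.*

**Proof.** By (F1), $\sum_k|\Delta^{-1/2}\psi_{v,k}(x)|\lesssim1$ and $\|\Delta^{1/2}\psi_{v,k}\|_1\lesssim1$. Together with Parseval's identity, (F3) and the expansion
$$f=\sum_{v,k}c_{v,k}(f)\,\Delta^{1/2}\psi_{v,k},$$
these bounds give (a).

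The expansion also gives $|\hat f|\lesssim\sum_{v'\sim v}E_{v'}(f)$ on $\Sigma_v$. Since $|c_{v,k}(f)|\lesssim\Delta^{-1}\int_{\Sigma_v}|\hat f|$, we get (b).

For (c), note that $\chi(\arg\xi)U_{v'}(\xi D_{v'}^{-1})$ is a bump adapted to $D_{v'}$. So $\Delta^{1/2}(\psi_{v',k})_\chi$ has bounded $L^1$ norm. Apply (a) to these functions, of which only those with $v'\sim v$ contribute. □

We next decompose the image. We have $x'(\theta)=\varrho(\theta)\Theta^\perp(\theta)^T$, where $\varrho\simeq1$ is the radius of curvature. Let $p(\xi)=\xi\,x(\arg\xi)$ be the support function of $S$. The method of stationary phase [18, Section 1.2] gives, for $|\xi|\ge1$,
$$\widehat{\mathcal T}(\xi)=b(\xi)e^{-2\pi ip(\xi)}+\overline{b(-\xi)}\,e^{2\pi ip(-\xi)},$$
where
$$|\partial^\gamma b(\xi)|\le C_\gamma|\xi|^{-1/2-|\gamma|},\qquad |b(r\Theta(\theta))|=|g(x(\theta))|\,\varrho(\theta)^{1/2}r^{-1/2}+O(r^{-3/2}).\tag{4}$$

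We use the angular decomposition of Seeger, Sogge and Stein [17]. Take $h$ such that $2\pi/h$ is an integer in $[2^j,2^{j+1}]$. Let $\varphi_\ell=\ell h$ and $x_\ell=x(\varphi_\ell)$, with $\ell$ taken modulo $2\pi/h$. Let $\chi_\ell\geq0$ be a smooth partition of unity on the circle, with $\chi_\ell$ supported within $h$ of $\varphi_\ell$ and $|\chi_\ell^{(n)}|\le C_nh^{-n}$. Define
$$\hat t_\ell(\xi)=\chi_\ell(\arg\xi)W(\xi/\lambda)b(\xi)e^{-2\pi ip(\xi)},\qquad\omega_\ell(x)=1+|D_j(2^j,\varphi_\ell)(x-x_\ell)|.$$
Then $\mathcal T_j=2\operatorname{Re}\sum_\ell t_\ell$. Finally, the *cell* of $(v,k)$ is the set $D_v^{-1}(k+[0,1)^2)$, whose area is $\simeq\Delta^{-1}$.

**Lemma 2.** *The following estimates hold for every $N$.*

*(a) $|t_\ell|\lesssim\lambda\omega_\ell^{-N}$, $\|t_\ell\|_1\lesssim\lambda^{-1/2}$, $\|t_\ell\|_2^2\lesssim\lambda^{1/2}$, and*
$$\sum_\ell\omega_\ell(x)^{-2N-2}\lesssim(1+\lambda\operatorname{dist}(x,S))^{-N}.\tag{5}$$
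*Also $|\widehat{\mathcal T_j}|\lesssim\lambda^{-1/2}$, $\|\mathcal T_j\|_\infty\lesssim\lambda$, $\|\mathcal T_j\|_2^2\simeq\lambda$ and $\|\mathcal T_j\|_1\simeq1$.*

*(b) If $a\le2^j$, then $|c_{v,k}(2\operatorname{Re}t_\ell)|\lesssim\Delta^{-1}\lambda\,\omega_\ell(x)^{-N}$ for all $x$ in the cell of $(v,k)$.*

*(c) If $a\gtrsim2^j$, there are points $k_v^\pm\in\mathbb R^2$ with $|c_{v,k}(\mathcal T_j)|\lesssim\lambda^{-1/2}\sum_\pm(1+|k-k_v^\pm|)^{-N}$.*

**Proof.** Write $\xi=\eta D_j(a',\theta)$ with $\eta_1\simeq1$ and $|\eta_2|\lesssim1$. By homogeneity,
$$p(\xi)-\xi x(\theta)=\lambda\eta_1\,q_\theta\big(\eta_2/(a'\eta_1)\big),$$
where $q_\theta$ is smooth and $q_\theta(0)=q_\theta'(0)=0$. If $a'\gtrsim2^j$, this expression is bounded together with all its $\eta$-derivatives.

Taking $a'=2^j$, we see that $\hat t_\ell$ is $\lambda^{-1/2}e^{-2\pi i\xi x_\ell}$ times a bump adapted to $D_j(2^j,\varphi_\ell)$. This gives the bounds on $t_\ell$. The point at distance $s$ from $x_\ell$ along the tangent line is within $O(s^2)$ of $S$, so $1+\lambda\operatorname{dist}(x,S)\lesssim\omega_\ell(x)^2$. Moreover $\omega_\ell(x)\ge1+2^j|x-x_\ell|$, and the $x_\ell$ are spaced $\simeq2^{-j}$ apart along $S$. Thus $\sum_\ell\omega_\ell^{-2}\lesssim1$. This proves (5), and the upper bounds on $\mathcal T_j$ follow.

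For the lower bounds, let $t=\sum t_\ell$. The partition property of $W$ gives
$$\int_0^\infty W(r\Theta(\theta))^2\,\frac{dr}r=\log4\quad\text{for every }\theta,\tag{6}$$
so $\|t\|_2^2\simeq\lambda$ by (4). The integral $\int t_\ell t_{\ell'}$ vanishes unless the two normals are nearly opposite. In that case $|x_\ell-x_{\ell'}|\gtrsim1$ and the integral is $O(\lambda^{-N})$. Hence $\|\mathcal T_j\|_2^2\simeq\lambda$, and $\|\mathcal T_j\|_1\ge\|\mathcal T_j\|_2^2/\|\mathcal T_j\|_\infty\gtrsim1$.

In (b), the coefficient vanishes unless $|\varphi_\ell-\theta_v|_\pi\lesssim1/a$. Then $D_j(2^j,\varphi_\ell)D_v^{-1}$ is bounded by (1). The product rule for bumps gives the estimate at $x=D_v^{-1}k$, and the same matrix bound shows that $\omega_\ell$ varies by a bounded factor on the cell.

In (c), split $\Sigma_v$ into its parts near the directions $\pm\Theta(\theta_v)$, and apply the first paragraph with $a'=a$. The function $\widehat{\mathcal T_j}(\xi)\overline{U_v(\xi D_v^{-1})}$ is then a sum of four terms. Each is $\lambda^{-1/2}e^{-2\pi i\xi y}$ times a bump adapted to $D_v$, with $y=x(\theta_v)$ or $y=x(\theta_v+\pi)$. Take the two points $D_vy$ as $k_v^\pm$. □

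The next lemma prevents the minimizer from collecting the errors of many wedges in a single one.

**Lemma 3.** *There is $\gamma>0$, depending only on the frame, with the following property. Let $\delta_v=|\Omega\cap\Sigma_v|/\Delta$. Choose sets $\Lambda_v\subset\mathbb Z^2$ with $\delta_v\,\#\Lambda_v\le\gamma$, where $\Lambda_v=\mathbb Z^2$ is allowed if $\delta_v=0$, and put $\tau_v=\sum_{k\notin\Lambda_v}|c_{v,k}(\mathcal T_j)|$. Then*
$$\|R_j-\mathcal T_j\|_2^2\lesssim\Delta\sum_v\tau_v^2 .$$

**Proof.** Let $w=R_j-\mathcal T_j$. Choose $C_0\ge1$ so that $d(\theta,\theta')=a|\theta-\theta'|_\pi/C_0$ satisfies $d(\arg\xi,\theta_v)\le1$ on $\Sigma_v$. Fix $v_0$, write $d_v=d(\theta_v,\theta_{v_0})$, and put
$$H(r)=\sum_{d_v\le r}E_v(w),\qquad\tau(r)=\sum_{d_v\le r}\tau_v.$$

For $r\ge2$, take a real $\pi$-periodic $\chi$ as in Lemma 1(c), equal to $1$ where $d(\cdot,\theta_{v_0})\le r+1$ and to $0$ where $d(\cdot,\theta_{v_0})>r+2$. If the latter set is empty, take $\chi\equiv1$. The function $R_j-w_\chi$ is admissible in (2). Its coefficients are those of $\mathcal T_j$ when $d_v\le r$, and those of $R_j$ when $d_v>r+3$. Minimality and Lemma 1(c) give
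$$\sum_{d_v\le r}\big(E_v(R_j)-E_v(\mathcal T_j)\big)\le\sum_{r<d_v\le r+3}E_v(w_\chi)\le C_1\big(H(r+5)-H(r-2)\big).$$

By (3), with Lemma 1(b) applied on $\Lambda_v$, the left side is at least $H(r)-2\tau(r)-C_2\gamma H(r+2)$. Take $\gamma=1/(2C_2)$. Since $H$ is nondecreasing, we obtain
$$H(r-2)\le\vartheta H(r+5)+2\tau(r),\qquad\vartheta=\frac{C_1+1/2}{C_1+1}<1.$$
As $H$ is bounded, iteration yields $E_{v_0}(w)\le H(0)\le2\sum_{n\ge0}\vartheta^n\tau(7n+2)$.

By (F3), the $\ell^2$ norm of $\tau(r)$ as a function of $v_0$ is $\lesssim r(\sum\tau_v^2)^{1/2}$. Therefore $\sum_vE_v(w)^2\lesssim\sum_v\tau_v^2$, and Lemma 1(a) completes the proof. □

## 4. Inpainting using wavelets and other short elements

### 4.1. Proof of Theorem 1 (masks in a sector)

Deleting the arc whose normals lie in the sector saves about $\beta$ in the functional $E$. We will choose the known frequencies so that the arc can be traded for a few tall spikes, and so that any function realizing such a saving is concentrated. The proof rests on three propositions.

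**Proposition 1.** *Let $2^{-j}\le\beta\le1/a$. Suppose that $w\in L^2$ has spectrum in $\Gamma_j(\beta)$ and $E(\mathcal T_j+w)\le E(\mathcal T_j)$. Then $\|w\|_1\lesssim\beta$. Moreover, for $1\le M\le\lambda$ there is a bounded set $Z_M$, independent of $w$, with $|Z_M|\lesssim M^2\beta/\lambda$ and*
$$E(\mathcal T_j)-E(\mathcal T_j+w)\lesssim\sup_x\int_{Z_M+x}|w|+M^{-1/2}\beta.$$

**Proposition 2.** *There are $\beta_0,L_0,c_0>0$ such that, if $L_02^{-j}\le\beta\le\min(\beta_0,1/a)$, then some real Schwartz function $u$ with spectrum in $\Gamma_j(\beta/2)\cap\operatorname{supp}W(\cdot/\lambda)$ satisfies*
$$\|\hat u\|_\infty\lesssim\lambda^{-1/2},\qquad\|u\|_2^2\lesssim\beta\lambda,\qquad E(\mathcal T_j-u)\le E(\mathcal T_j)-2c_0\beta.$$

The constants in both propositions are uniform when the axis of the sector varies in a small fixed neighborhood of $\theta_*$. The third proposition involves neither the curve nor the frame.

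**Proposition 3.** *For each $\eta>0$ there is an integer $s=s(\eta)$, and for each $\eta'>0$ there is $C'=C'(\eta,\eta')$, with the following property. Let $u$ be a real Schwartz function with spectrum in $Q_j$, let $\mu>0$, and let $Z$ be a bounded measurable set. Then there are a symmetric finite union $K$ of closed discs and a real measure $\nu$ such that*
$$\|\nu\|\le(s+1)\mu,\qquad\hat\nu=\hat u\ \text{ on }K,$$
*and every $w\in L^1$ with spectrum in $Q_j$ and $\hat w=0$ on $K$ satisfies*
$$\sup_x\int_{Z+x}|w|\le\Big(\eta+\eta'\frac{|Z|^{1/2}\|u\|_2}{\mu}\Big)\|w\|_1+C'\frac{|Z|^{1/2}\|\hat u\|_\infty}{\mu}\|w\|_2.\tag{7}$$

**Proof of Theorem 1.** Let $w=R_j-\mathcal T_j$. Since $L\le2^j$, a large $L_0$ forces $j$ to be large.

Suppose first that $\beta\le1/a$, so that $L^2=\lambda\beta^2$. Proposition 1 gives
$$\|w\|_2^2\le|\Gamma_j(\beta)|\,\|w\|_1^2\lesssim\beta^3\lambda^2=\lambda\beta L^2,$$
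which is (i).

For (ii), take $u$ from Proposition 2. Choose a real even function $\kappa_0$ whose Fourier transform is a bump adapted to $D_j(1/\beta,\theta_*)$, supported in $\Gamma_j(\beta)$ and equal to one on the spectrum of $u$. Then $\|\kappa_0\|_1\lesssim1$. Apply Proposition 3 with $Z=Z_M$ and $\mu=c_1\beta/(s+1)$, where $M,\eta,\eta'$ are fixed below, and set
$$\Omega=\Gamma_j(\beta)\setminus K.$$
The function $\mathcal T_j-u+\kappa_0*\nu$ is admissible. By Lemma 1(a), $E(\kappa_0*\nu)\lesssim c_1\beta$, and we fix $c_1$ so that $E(\kappa_0*\nu)\le c_0\beta$. Hence every minimizer satisfies $E(\mathcal T_j+w)\le E(\mathcal T_j)-c_0\beta$.

The transform $\hat w$ is continuous, so it vanishes on $K$. Propositions 1 and 3 now give
$$c_0\beta\le C\big(M^{-1/2}+\eta+\eta'M(s+1)\big)\beta+CC'M(s+1)\,\beta^{-1/2}\lambda^{-1}\|w\|_2,$$
with $C$ independent of $M,\eta,\eta'$. Choose $M$ and $\eta$, and then $\eta'$, so that the first term is at most $c_0\beta/2$. Enlarge $L_0$ to ensure $M\le\lambda$. We obtain $\|w\|_2\gtrsim\beta^{3/2}\lambda$, which is (ii).

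Now suppose that $\beta>1/a$, so that $L^2=\lambda/a^2$. Only $O(\beta a)$ of the $\Sigma_v$ meet $\Gamma_j(\beta)$. Each of them meets the spectra of $O(2^j/a)$ functions $\operatorname{Re}t_\ell$, so $E_v(\mathcal T_j)\lesssim1/a$. Apply Lemma 3 with $\Lambda_v=\emptyset$ for these $v$ and $\Lambda_v=\mathbb Z^2$ for the others. It gives $\|w\|_2^2\lesssim\Delta\beta/a=\lambda\beta L^2$, which is (i).

For (ii), place $\simeq\beta a$ double sectors of aperture $1/a$ in $\Gamma_j(\beta)$, far enough apart that no $\Sigma_v$ meets two of them. In the $i$-th sector take the mask $\Omega^{(i)}$ constructed above, and let $\Omega$ be their union. If $\hat w_i=\hat w\,\mathbb 1_{\Omega^{(i)}}$, then
$$E(\mathcal T_j+w)-E(\mathcal T_j)=\sum_i\big(E(\mathcal T_j+w_i)-E(\mathcal T_j)\big).$$
The same identity holds for every admissible perturbation, so each $\mathcal T_j+w_i$ is a minimizer for $\Omega^{(i)}$. Therefore
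$$\|w\|_2^2=\sum_i\|w_i\|_2^2\gtrsim\beta a\cdot a^{-3}\lambda^2=\lambda\beta L^2.$$

For wavelets, $\beta^{1/2}L=2^j\beta^{3/2}$. The last assertion follows, since the family of allowed masks increases with $\beta$. □

#### 4.1.1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Use the coordinates $y=\Theta(\theta_*)x$ and $z=\Theta^\perp(\theta_*)x$, and put
$$A(x)=\lambda(1+\lambda\operatorname{dist}(x,S))^{-8},\qquad\kappa(x)=\frac{\beta\lambda^2}{(1+\lambda|y|)^2(1+\beta\lambda|z|)^2},\qquad B=|w|*\kappa.$$
Boundedly many $\Sigma_v$ meet $\Gamma_j(\beta)$. For these $v$, the matrix $D_j(1/\beta,\theta_*)D_v^{-1}$ is bounded by (1). Insert into $\langle\hat w,\hat\psi_{v,k}\rangle$ a bump adapted to $D_j(1/\beta,\theta_*)$ that equals one on $\Gamma_j(\beta)$. This gives $|c_{v,k}(w)|\lesssim\Delta^{-1}B(x)$ on the cell of $(v,k)$. On the same cell, $|c_{v,k}(\mathcal T_j)|\lesssim\Delta^{-1}A(x)$ by Lemma 2(b) and (5). Hence (3) yields
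$$E(w)+\big(E(\mathcal T_j)-E(\mathcal T_j+w)\big)\lesssim\int\min(A,B)\,dx.\tag{8}$$
The region $\operatorname{dist}(x,S)>1$ contributes $O(\lambda^{-7})$. We integrate over the rest along the lines on which $y$ is constant.

The function $y$ has exactly two critical points on $S$, both nondegenerate. Let $d(y)$ be the distance from $y$ to the nearer critical value. The image of arc length under $y$ has density $\lesssim d(y)^{-1/2}$. So the part of $S$ at heights in $[y-r,y+r]$ consists of at most two arcs, of total length $\lesssim r\,d(y)^{-1/2}$. It follows that
$$|\{z:\operatorname{dist}(x,S)\le r\}|\lesssim r\,d(y)^{-1/2},\qquad0<r\le1.\tag{9}$$

From the form of $\kappa$, we have $B(x)\le\beta\lambda\,m(y)$ for a function $m$ with $\int m\lesssim\|w\|_1$. Hence
$$\min(A,B)\le A^{1/4}\lambda^{3/4}\min(1,\beta m(y))^{3/4}.$$
For $\sigma\ge0$, let $I_\sigma(y)$ be the integral of $\min(A,B)$ over the part of the line where $\sigma/\lambda\le\operatorname{dist}(x,S)\le1$. Summing (9) over dyadic values of $r$ gives
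$$I_\sigma(y)\lesssim(1+\sigma)^{-1}d(y)^{-1/2}\min(1,\beta m(y))^{3/4}.$$
Using Hölder's inequality for the second estimate, we get
$$\int_{d\le\beta^2}I_\sigma\,dy\lesssim\frac\beta{1+\sigma},\qquad\int_{d\ge M^2\beta^2}I_\sigma\,dy\lesssim\frac{\beta^{1/4}\|w\|_1^{3/4}}{(1+\sigma)M^{1/2}}.\tag{10}$$
With $\sigma=0$ and $M=1$, (8) gives $\|w\|_1\lesssim\beta+\beta^{1/4}\|w\|_1^{3/4}$. Since $\|w\|_1\lesssim E(w)<\infty$, we conclude that $\|w\|_1\lesssim\beta$.

Now let
$$Z_M=\{x:\operatorname{dist}(x,S)\le M/\lambda,\ d(y)\le M^2\beta^2\}.$$
By (9), $|Z_M|\lesssim M^2\beta/\lambda$. By (10), the region $d\ge M^2\beta^2$ contributes $O(M^{-1/2}\beta)$ to (8), and the region $\operatorname{dist}(x,S)\ge M/\lambda$ contributes $O(M^{-1}\beta)$. Finally, $\int_{Z_M}B\le\|\kappa\|_1\sup_x\int_{Z_M+x}|w|$ and $\|\kappa\|_1\lesssim1$. □

**Proof of Proposition 2.** Choose $\beta_0$ small enough that $|g(x(\theta))|$ is bounded below for $|\theta-\theta_*|\le2\beta_0$. Let $I$ be the set of $\ell$ for which $\varphi_\ell$ is within $\beta/4$ of $\theta_*$ on the circle, and let $u=2\operatorname{Re}\sum_{\ell\in I}t_\ell$.

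For large $L_0$ we have $h\le\beta/8$, so the spectrum of $u$ is as required. By (4) and (6), $\|\hat u\|_\infty\lesssim\lambda^{-1/2}$ and $\|u\|_2^2\simeq\beta\lambda$. Since $\|u\|_\infty\lesssim\lambda$, we get $E(u)\gtrsim\|u\|_1\gtrsim\beta$.

Let $|\ell-\ell'|$ denote cyclic distance. Everywhere in the plane, $\max(\omega_\ell,\omega_{\ell'})\gtrsim2^j|x_\ell-x_{\ell'}|\gtrsim|\ell-\ell'|$. Boundedly many $v$ have $E_v(u)\ne0$, so Lemma 2(b) gives
$$\begin{aligned}\sum_{v,k}\min\big(|c_{v,k}(u)|,|c_{v,k}(\mathcal T_j-u)|\big)&\lesssim\sum_{\ell\in I,\ \ell'\notin I}\lambda\int\min(\omega_\ell^{-6},\omega_{\ell'}^{-6})\\&\lesssim\lambda^{-1/2}\sum_{\ell\in I,\ \ell'\notin I}|\ell-\ell'|^{-3}\lesssim\lambda^{-1/2}\le\beta/L_0.\end{aligned}$$
By (3), $E(\mathcal T_j)\ge E(\mathcal T_j-u)+E(u)-C\beta/L_0$. The claim follows for large $L_0$. □

#### 4.1.2. Proof of Proposition 3

We identify $\mathbb C$ with $\mathbb R^2$. Fix a smooth radial probability density $\gamma$ supported in the unit disc, and write $\gamma_\epsilon=\epsilon^{-2}\gamma(\cdot/\epsilon)$.

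*Step 1: the choice of $s$.* On $(\mathbb R/\mathbb Z)^s$, let $G(t)=\sum_{l=1}^se^{2\pi it_l}$. For $\tau\in\mathbb R^2$, let $B_m(\tau)$, $m\in\mathbb Z^s$, be the Fourier coefficients of $e^{2\pi i\tau\cdot G(t)}$. In terms of Bessel functions,
$$B_0(\tau)=J_0(2\pi|\tau|)^s,\qquad|B_m(\tau)|=\prod_l|J_{m_l}(2\pi|\tau|)|.$$

For $k\neq0$ we have $|J_k(r)|\le\min(r,2^{-1/2})$. Also $|J_0(r)|<1$ for $r>0$, and $J_0(r)=1-r^2/4+O(r^4)$. Van der Corput's lemma gives $|J_k(r)|\le Cr^{-1/3}$ uniformly in $k$. Together these facts imply
$$|J_k(r)|\le(1+cr^2)^{-1/6}\qquad\text{for all }k\text{ and all }r\ge0,$$
with an absolute $c>0$. Thus, for large even $s$ and all $m\ne0$,
$$I:=\int B_0\,d\tau\gtrsim s^{-1},\qquad\int|B_m|\,d\tau\lesssim\int|\tau|(1+c|\tau|^2)^{-(s-1)/6}d\tau\lesssim s^{-3/2}.$$
Fix an even $s\ge14$ such that $\int|B_m|\le\eta I/4$ for all $m\ne0$. The numbers $\sigma_m=\int(1+|\tau|)^2|B_m|\,d\tau$ are bounded, and $\sigma_m\to0$ as $|m|\to\infty$ by dominated convergence.

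By Fourier inversion,
$$\gamma_\epsilon(G(t)-z)=\sum_mP_m(z)e^{2\pi im\cdot t},\qquad P_m(z)=\int\hat\gamma(\epsilon\tau)B_m(\tau)e^{-2\pi i\tau\cdot z}d\tau.$$
Uniformly in $\epsilon$, the $P_m$ are bounded in $C^2$, and
$$|P_m(0)|\le\eta I/4\quad(m\ne0),\qquad|P_m(z)-P_m(0)|\le2\pi\sigma_m|z|.\tag{11}$$
As $\epsilon\to0$, $P_0$ converges uniformly to a nonnegative continuous function with value $I$ at the origin.

*Step 2: a density near a level set.* Let $n$ be a large integer, and set
$$\epsilon=n^{-2},\qquad X=n^{2s+7},\qquad r=n^{-7}X^{-s},\qquad t(\xi)=(X\xi_1,X^2\xi_1,\dots,X^s\xi_1).$$
In the rest of the proof, $O$ and $o$ refer to $n\to\infty$ with $u,\mu,Z,j,s$ fixed. They are uniform in $x$, $m$ and $w$.

Take $\phi\in C_c^\infty$ with $0\le\phi\le1$ and $\phi=1$ near $Q_j$, and define
$$\rho(\xi)=\phi(\xi)\,\gamma_\epsilon\big(G(t(\xi))-\hat u(\xi)/\mu\big),\qquad\hat k_m(\xi)=P_m(\hat u(\xi)/\mu)-P_m(0).$$
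The $\hat k_m$ are supported in $Q_j$ and bounded in $C^2$. With (11), this gives
$$|\hat k_m|\le2\pi\sigma_m|\hat u|/\mu,\qquad k_m(x)=O((1+|x|)^{-2}).\tag{12}$$

Integration by parts in $t$ shows that $P_m(z)=O(\epsilon^{-s-3}|m|^{-s-1})$ for $m\neq0$. So the terms with $|m|_\infty\ge X/3$ sum to $O(1/n)$. For the remaining $m$, the points $y_m=(\sum_lm_lX^l,0)^T$ lie on a line and are at least $X$ apart. Writing $\sum'$ for the sum over these $m$, we have
$$\check\rho(x)=\sum\nolimits'\big(P_m(0)\check\phi+k_m\big)(x+y_m)+O(1/n).\tag{13}$$
At $x=0$ the terms with $m\ne0$ sum to $O(X^{-2})$. Hence $\int\rho=\int\phi\,P_0(\hat u/\mu)+o(1)$. This tends to a finite limit, which is positive because $\hat u$ vanishes on an open set where $\phi=1$.

*Step 3: the set $K$.* Draw $\xi^1,\dots,\xi^n$ independently with density $\rho/\int\rho$. Let $K$ be the union of the closed discs of radius $r$ about the points $\pm\xi^i$, and put
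$$\rho_n=\frac{\int\rho}n\sum_i\gamma_r(\cdot-\xi^i).$$
This function is supported in $K$. Since $\|\rho\|_\infty=O(n^4)$, the $2n$ centers are more than $4r$ apart with probability $1-O(n^6r^2)$.

Apply Hoeffding's inequality at the points of a $1/n$-net of the disc $|x|\le n/r$. There are polynomially many such points, and the functions involved have Lipschitz constant $O(1)$. Thus, with probability tending to one,
$$\frac{\int\rho}n\sum_ie^{2\pi i\xi^ix}=\check\rho(x)+O(n^{-1/4})\qquad\text{for all }|x|\le n/r.$$
Fix a sample with both properties and with $\rho(\xi^i)>0$ for every $i$.

The function $\check\rho_n(x)$ is the left side above multiplied by $\check\gamma(rx)$, and this factor is $o(1)$ for $|x|>n/r$. Also $\|\rho*\gamma_r-\rho\|_1\le r\|\nabla\rho\|_1=O(r\epsilon^{-3}X^s)=o(1)$. It follows that
$$\|\check\rho_n-\check\rho\|_\infty=o(1).\tag{14}$$

*Step 4: the measure $\nu$.* Let $H(\xi)=\mu G(t(\xi))-\hat u(\xi)$. Then $H(-\xi)=\overline{H(\xi)}$ and $|H(\pm\xi^i)|\le\mu\epsilon$, and the derivatives of $H$ of order $k$ are $O(X^{sk})$. Take a real even $\zeta\in C_c^\infty$, equal to one on the unit disc and supported in the disc of radius two. Define a real function $f$ by
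$$\hat f(\xi)=H(\xi)\sum_{i,\pm}\zeta\big((\xi\mp\xi^i)/r\big).$$
After rescaling to the unit scale, each of the $2n$ summands has $C^3$ norm $O(n^{-2})$. Its inverse Fourier transform therefore has $L^1$ norm $O(n^{-2})$, and $\|f\|_1=O(1/n)$. By the separation of the centers, $\hat f=H$ on $K$.

Define $\hat\nu=\mu G(t(\cdot))-\hat f$. Then $\nu$ consists of $s$ point masses of size $\mu$, minus $f$. So $\|\nu\|\le(s+1)\mu$ for large $n$, and $\hat\nu=\hat u$ on $K$.

*Step 5: the inequality.* The hypotheses on $w$ are translation invariant, so it suffices to estimate $\int_Z|w|$. We have $w*\check\rho_n=0$ and $w*\check\phi=w$. Convolve (13) with $w$, use (14), and integrate over $Z$ to get
$$P_0(0)\int_Z|w|\le\sum_{m\ne0}\nolimits'|P_m(0)|\int_{Z+y_m}|w|+\sum\nolimits'\int_{Z+y_m}|w*k_m|+o(1)\|w\|_1.$$
For large $n$, $P_0(0)\ge I/2$ and the sets $Z+y_m$ are disjoint. By (11), the first sum is at most $(\eta I/4)\|w\|_1$.

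The set $\mathcal M=\{m:4\pi\sigma_m>I\eta'\}$ is finite and depends only on $\eta$ and $\eta'$. By (12), each $m\in\mathcal M$ contributes at most
$$2\pi\sigma_m|Z|^{1/2}\mu^{-1}\|\hat u\|_\infty\|w\|_2$$
to the second sum. The remaining terms total at most
$$\|w\|_1\sup_x\sum_{m\notin\mathcal M}\nolimits'\int_{Z+y_m-x}|k_m|.$$
For each $x$, at most one $y_m$ satisfies $|y_m-x|<X/2$. Its term is at most
$$|Z|^{1/2}\|k_m\|_2\le(I\eta'/2)|Z|^{1/2}\|u\|_2/\mu,$$
and the other terms sum to $O(X^{-2})$ by (12). Dividing by $I/2$ and taking $n$ large proves (7), with $C'=4\pi I^{-1}\sum_{m\in\mathcal M}\sigma_m$. □

### 4.2. Proof of Theorem 2 (uniformly thin masks)

We show that changing $\widehat{\mathcal T_j}$ on a thin set can remove almost all the mass of $\mathcal T_j$.

**Proposition 4.** *Let $0<\delta,\varepsilon<1/4$. There is an integer $q$ such that, for all large $j$, there are a symmetric mask $\Omega\subset Q_j$ and a real Schwartz function $f$ with*
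$$|\Omega\cap B|\lesssim\delta\ \text{ for every unit square }B,\qquad\hat f=\widehat{\mathcal T_j}\ \text{ outside }\Omega,\qquad\|f\|_1\lesssim\varepsilon.$$
*If $a_j\le2^j/q$, then also $E(f)\lesssim\varepsilon$. The implied constants do not depend on $\delta$ or $\varepsilon$.*

**Proof of Theorem 2.** Apply Proposition 4 with $\delta=\varepsilon$ small. Since $a_j=o(2^j)$, for large $j$ every minimizer satisfies $\|R_j\|_1\lesssim E(R_j)\le E(f)\lesssim\delta$. Therefore
$$|\langle R_j,\mathcal T_j\rangle|\le C\delta\lambda\le\tfrac12\|\mathcal T_j\|_2^2.$$
The transform of $\mathcal T_j-R_j$ vanishes outside $\Omega$, and $|\Omega|\lesssim\delta\lambda^2$. Hence
$$\tfrac12\|\mathcal T_j\|_2^2\le|\langle\mathcal T_j-R_j,\mathcal T_j\rangle|\le\|R_j-\mathcal T_j\|_2\,\|\mathbb 1_\Omega\widehat{\mathcal T_j}\|_2\lesssim(\delta\lambda)^{1/2}\|R_j-\mathcal T_j\|_2.$$
So $\operatorname{err}_j(\Omega)\gtrsim\delta^{-1/2}$ for all $j\ge j(\delta)$. Now let $\delta$ tend to zero sufficiently slowly with $j$. □

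**Remark 3.** The same proof applies to any functional that is uniformly equivalent to a multiple of the $L^1$ norm on functions with spectrum in $Q_j$. For such functions $\|\nabla f\|_1\simeq\lambda\|f\|_1$. So Theorem 2 also holds when total variation is minimized in the subband problem (2).

#### 4.2.1. Proof of Proposition 4

For $A\ge1$, consider the following tubes tangent to a parabola:
$$\Pi_\ell=\{(X,Y):|X-\ell|\le A,\ |Y-\ell^2/2-\ell(X-\ell)|\le A\}.$$
We need a geometric lemma, proved in Appendix A.

**Lemma 4.** *Let $A\ge1$ and $\eta>0$, and let $\mathcal N$ be a finite set of nonzero integers. There are an integer $q$ and vectors $z_0,\dots,z_{q-1}\in\mathbb R^2$ such that*
$$\Big|\bigcup_{\ell=0}^{q-1}(\Pi_\ell+mz_\ell)\Big|\le\eta q\qquad\text{for every }m\in\mathcal N.$$

Take a smooth $1$-periodic function $\Phi$ with mean one, supported within $\delta$ of $\mathbb Z$. Write
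$$1-\Phi(t)=\sum_{m\ne0}\alpha_me^{-2\pi imt},\qquad\alpha=\sum_m|\alpha_m|\ge1.$$
Choose $n$ with $\sum_{|m|>n}|\alpha_m|\le\varepsilon$. Apply Lemma 4 with $A=\alpha/\varepsilon$, $\eta=A^{-2}$ and $\mathcal N=\{\pm1,\dots,\pm n\}$. For large $j$, choose $h$ in Section 3 so that $q$ divides $2\pi/h$. Group the $t_\ell$ into $\simeq\lambda^{1/2}/q$ blocks of $q$ consecutive functions.

Fix a block and renumber it by $\ell=0,\dots,q-1$, so that $\varphi_\ell=\varphi_0+\ell h$. Define the linear map
$$\mathcal L(X,Y)=\varrho(\varphi_0)\big(hX\,\Theta^\perp(\varphi_0)-h^2Y\,\Theta(\varphi_0)\big)^T,\qquad|\det\mathcal L|\simeq\lambda^{-3/2}.$$
With $q$ fixed and $j\to\infty$, Taylor's formula gives, uniformly over the blocks,
$$\begin{aligned}x_\ell&=x_0+\mathcal L\big((\ell,\ell^2/2)+o(1)\big),\\ \Theta(\varphi_\ell)\mathcal L(X,Y)&=-\varrho(\varphi_0)h^2\big(Y-\ell X+o(1)(|X|+|Y|)\big),\\ \Theta^\perp(\varphi_\ell)\mathcal L(X,Y)&=\varrho(\varphi_0)h\big(X+o(1)(|X|+|Y|)\big).\end{aligned}$$
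So, for large $j$ and with constants independent of $q$,
$$\omega_\ell(x_0+\mathcal L(X,Y))\simeq1+|X-\ell|+|Y-\ell^2/2-\ell(X-\ell)|.$$
By Lemma 2(a), the integral of $|t_\ell|$ outside $x_0+\mathcal L\Pi_\ell$ is $\lesssim\lambda^{-1/2}/A$.

Put $y_\ell=(1,0)^T+\mathcal Lz_\ell$, and define the corrected block $f_*$ by
$$\hat f_*(\xi)=\sum_{\ell=0}^{q-1}\hat t_\ell(\xi)\big(1-\Phi(\xi y_\ell)\big).$$
In the space domain,
$$f_*=\sum_{m\ne0}\alpha_mH_m,\qquad H_m=\sum_{\ell=0}^{q-1}t_\ell(\cdot-my_\ell).$$
For every $m$ we have $\|H_m\|_1\lesssim q\lambda^{-1/2}$. Since the spectra of the $t_\ell$ have bounded overlap, we also have $\|H_m\|_2^2\lesssim q\lambda^{1/2}$.

For $0<|m|\le n$, Lemma 4 shows that $\bigcup_\ell(x_0+\mathcal L\Pi_\ell+my_\ell)$ has area $\lesssim\eta q\lambda^{-3/2}$. The Cauchy–Schwarz inequality on this set and the tail bound outside it give
$$\|H_m\|_1\lesssim(\eta^{1/2}+A^{-1})\,q\lambda^{-1/2}\lesssim\varepsilon\alpha^{-1}q\lambda^{-1/2}.$$
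Summing over all $m$, we find $\|f_*\|_1\lesssim\varepsilon q\lambda^{-1/2}$.

Let $f$ be twice the real part of the sum of all corrected blocks. Then $\|f\|_1\lesssim\varepsilon$. If $a\le2^j/q$, each block has spectrum in a sector of aperture $O(1/a)$. Lemma 1(a), applied block by block, then gives $E(f)\lesssim\varepsilon$.

Finally, $\hat f=\widehat{\mathcal T_j}$ outside
$$\Omega=\bigcup_\ell\pm\{\xi\in\operatorname{supp}\hat t_\ell:\operatorname{dist}(\xi y_\ell,\mathbb Z)\le\delta\},$$
where $\ell$ now runs over all blocks. A unit square meets boundedly many of the sets $\pm\operatorname{supp}\hat t_\ell$. For large $j$, the first coordinate of each $y_\ell$ lies in $[1/2,2]$. Integrating first in $\xi_1$ gives $|\Omega\cap B|\lesssim\delta$. □

## 5. Inpainting using shearlets

### 5.1. Proof of Theorem 3 (arbitrary masks)

We apply Lemma 3, with a small constant $c>0$ and the following clusters.

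* If $\delta_v=0$, let $\Lambda_v=\mathbb Z^2$.
* If $0<\delta_v\le c^2$, let $\Lambda_v$ consist of the lattice points within $c\delta_v^{-1/2}$ of one of the points $k_v^\pm$ of Lemma 2(c).
* If $\delta_v>c^2$, let $\Lambda_v=\emptyset$.

For small $c$ we have $\delta_v\,\#\Lambda_v\le\gamma$. In every case Lemma 2(c) gives $\tau_v\lesssim\lambda^{-1/2}\delta_v^{N+1/2}$. The $\Sigma_v$ have bounded overlap, so $\Delta\sum_v\delta_v\lesssim|\Omega|$. Therefore
$$\|R_j-\mathcal T_j\|_2^2\lesssim\lambda^{-1}\Delta\sum_v\delta_v^{2N+1}\lesssim\lambda^{-1}\delta^{2N}|\Omega|.$$
Since $\|\mathcal T_j\|_2^2\simeq\lambda$ and $|Q_j|\simeq\lambda^2$, this is the stated bound.

Each $\Sigma_v$ lies in a rectangle with sides $\simeq\lambda$ and $\simeq\lambda/a\ge1$, so it is covered by $O(\Delta)$ unit squares. Thus the masks of Theorem 2 have $\delta\lesssim\delta_j$. □

### 5.2. Proof of Theorem 4 (the parabolic threshold)

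If $\inf_j2^{-j}a_j>0$, convergence follows from Theorem 3.

Otherwise, $\varepsilon_j=2^{-j}a_j\to0$ along a subsequence. On it, apply Theorem 1(ii) with $\beta_j=\varepsilon_j^{1/2}$. Since $2^j\ge1/\varepsilon_j$,
$$L=\min(2^j\varepsilon_j^{1/2},\varepsilon_j^{-1})\ge\varepsilon_j^{-1/2}\to\infty.$$
We obtain masks with $|\Omega_j|\lesssim\varepsilon_j^{1/2}|Q_j|$ and $\operatorname{err}_j(\Omega_j)\gtrsim\varepsilon_j^{-1/4}$. For the remaining $j$, take $\Omega_j=\emptyset$. □

## Appendix A. Additional proofs

**Proof of Lemma 4.** We use induction on the size of $\mathcal N$. For $\mathcal N=\emptyset$, take $q=1$ and $z_0=0$. Suppose that $q$ and $(z_\ell)$ work for $\mathcal N$, and let $m_*\neq0$ be a further integer.

Put $S_t(X,Y)=(X,Y+tX)$ and $\mathcal G_t(z)=(t,t^2/2)+S_tz$. These maps preserve area, and $\mathcal G_t\Pi_\ell=\Pi_{\ell+t}$. For an integer $N$ and numbers $b_0,\dots,b_{N-1}$ to be chosen, define
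$$z'_{iq+\ell}=S_{iq}z_\ell+u_i,\qquad m_*u_i=(0,b_i)-\big(iq,(iq)^2/2\big),\qquad0\le i<N,\quad0\le\ell<q.$$
Then
$$\Pi_{iq+\ell}+mz'_{iq+\ell}=\mathcal G_{iq}(\Pi_\ell+mz_\ell)+mu_i.$$
For $m\in\mathcal N$, the union over $\ell$ has area at most $\eta q$ for each $i$. So the whole union has area at most $\eta Nq$, whatever $N$ and the $b_i$ are.

For $m=m_*$, choose $B$ with $\bigcup_\ell(\Pi_\ell+m_*z_\ell)\subset[-B,B]^2$. The $i$-th group of tubes lies in the strip
$$\{(X,Y):|X|\le B,\ |Y-b_i-iqX|\le B\}.$$
We make these strips overlap by the digit construction of Besicovitch sets, in the form going back to Sawyer (see [20]). Let $N=K^K$ for a large integer $K$, and write $i/N=\sum_{r=1}^Ki_rK^{-r}$ with digits $0\le i_r<K$. Put
$$X_r=-B+2Br/K,\qquad b_i=-Nq\sum_ri_rK^{-r}X_r.$$
The axis of the $i$-th strip is then $Y=Nq\sum_ri_rK^{-r}(X-X_r)$.

Given $X\in[-B,B]$, choose $r$ with $|X-X_r|\le2B/K$. In the last sum, the terms before the $r$-th together take at most $K^{r-1}$ values. The $r$-th term has modulus at most $2BK^{-r}$, and so does the sum of the later terms. The half-thickness $B$ of a strip is at most $NqBK^{-r}$.

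Hence the vertical section of the union at $X$ has length at most $10BNq/K$, and the area of the union is at most $20B^2Nq/K$. For $K\ge20B^2/\eta$, the integer $Nq$ and the vectors $z'$ work for $\mathcal N\cup\{m_*\}$. □

## References

[1] G. S. Alberti, A. Felisi, I. Güleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020 (2026).

[2] E. J. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inform. Theory, 52 (2006), pp. 489–509.

[3] D. L. Donoho, G. Kutyniok, Microlocal analysis of the geometric separation problem, Comm. Pure Appl. Math., 66 (2013), pp. 1–47.

[4] D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math., 49 (1989), pp. 906–931.

[5] C. Fefferman, The multiplier problem for the ball, Ann. of Math., 94 (1971), pp. 330–336.

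[6] J. Frikel, Sparse regularization in limited angle tomography, Appl. Comput. Harmon. Anal., 34 (2013), pp. 117–141.

[7] M. Genzel, G. Kutyniok, Asymptotic analysis of inpainting via universal shearlet systems, SIAM J. Imaging Sci., 7 (2014), pp. 2301–2339.

[8] K. Guo, D. Labate, The construction of smooth Parseval frames of shearlets, Math. Model. Nat. Phenom., 8 (2013), pp. 82–105.

[9] K. Guo, D. Labate, J. P. Rodriguez Ayllon, Image inpainting using sparse multiscale representations: image recovery performance guarantees, Appl. Comput. Harmon. Anal., 49 (2020).

[10] E. J. King, G. Kutyniok, X. Zhuang, Analysis of inpainting via clustered sparsity and microlocal analysis, J. Math. Imaging Vision, 48 (2014), pp. 205–234.

[11] A. Iosevich, A. Mayeli, Uncertainty principles on finite abelian groups, restriction theory, and applications to sparse signal recovery, arXiv:2311.04331 (2023).

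[12] T. W. Körner, A pseudofunction on a Helson set, I and II, Astérisque, 5 (1973).

[13] G. Kozma, A. Olevskii, Menshov representation spectra, J. Anal. Math., 84 (2001), pp. 361–393.

[14] G. Kutyniok, W.-Q Lim, Optimal compressive imaging of Fourier data, SIAM J. Imaging Sci., 11 (2018), pp. 507–546.

[15] P. Malliavin, Impossibilité de la synthèse spectrale sur les groupes abéliens non compacts, Publ. Math. IHÉS, 2 (1959).

[16] L. Schwartz, Sur une propriété de synthèse spectrale dans les groupes non compacts, C. R. Acad. Sci. Paris, 227 (1948), pp. 424–426.

[17] A. Seeger, C. D. Sogge, E. M. Stein, Regularity properties of Fourier integral operators, Ann. of Math., 134 (1991), pp. 231–251.

[18] C. D. Sogge, Fourier Integrals in Classical Analysis, Cambridge University Press, Cambridge, 1993.

[19] K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math., 5 (1971), pp. 299–308.

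[20] T. Wolff, Recent work connected with the Kakeya problem, in: Prospects in Mathematics, Amer. Math. Soc., Providence, 1999, pp. 129–162.
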